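# Optimizing over the Split Closure up to a Feasibility Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** A Cut Generating Linear Program (CGLP) finds the best cut from one split disjunction, but choosing the disjunction is NP-hard. We determine the complexity of that choice under a feasibility tolerance, for mixed integer linear programs with bounded integer variables. Call a split cut $\varepsilon$-robust if it is still a split cut after the rows involving integer variables are relaxed by $\varepsilon$, with the variable bounds unchanged. We find a violated split cut whenever a robust one exists. If the linear relaxation has a finite optimum, we also find split cuts giving a bound at least as strong as that of all robust cuts together. For input length $N$, the running time is $N^{O(1/\varepsilon)}$ if the coefficients of the integer variables in each row have Euclidean norm at most 1, and $N^{O(\varepsilon^{-2}\log N)}$ if they have maximum norm at most 1. Under the Gap Exponential Time Hypothesis, both exponents are optimal up to a constant factor. The algorithms only use disjunctions obtained by rounding a sum of few rows and unit vectors. We also solve the reverse polar CGLP exactly over all split disjunctions, provided that its reference point is in the split closure with slack $\rho$ in the constraints on integer variables and that the best cut has depth above $\omega$. This takes the same time with $\varepsilon=\rho\omega$, and yields a facet of the split closure when the closure is full-dimensional.

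**Keywords** cutting planes · split closure · lift-and-project · approximation schemes

## 1 Introduction

Consider a Mixed Integer Linear Program (MILP) $\min\{c^Tx : x\in P,\ x_1,\dots,x_q\in\mathbb Z\}$ with rational data and Linear Program (LP) relaxation

$$P=\{x\in\mathbb R^n : Ax\ge b,\ \ L_j\le x_j\le U_j \text{ for } j\le q\}=:\{x:\tilde Ax\ge\tilde b\},$$

where $L_j<U_j$ are finite integers. The $m$ *rows* $Ax\ge b$ include any bounds on the continuous variables, and we reserve the word *bounds* for those on the integer variables. Vectors in $\mathbb R^q$ are padded with zeros when used in $\mathbb R^n$. Each pair $(\pi,\pi_0)\in\mathbb Z^q\times\mathbb Z$ defines a split disjunction with hull

$$P^{\pi,\pi_0}=\operatorname{conv}\big(\{x\in P:\pi^Tx\le\pi_0\}\cup\{x\in P:\pi^Tx\ge\pi_0+1\}\big).$$

This hull is a polyhedron, and its valid inequalities are the *split cuts*. The intersection of all such hulls is the *split closure* $SC(P)$, which is also a polyhedron (Cook et al., 1990).

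Once the disjunction is fixed, a cut $\alpha^Tx\ge\beta$ separating $\bar x\in P$ comes from a Cut Generating Linear Program (CGLP) (Balas et al., 1993). Its constraints require multipliers $u,v,u_0,v_0\ge0$ such that, for all $x$,

$$\alpha^Tx-\beta=u^T(\tilde Ax-\tilde b)-u_0(\pi^Tx-\pi_0)=v^T(\tilde Ax-\tilde b)+v_0(\pi^Tx-\pi_0-1).\tag{1}$$

Under the standard normalization, the multipliers sum to 1 and the violation $\beta-\alpha^T\bar x$ is maximized. The Reverse Polar CGLP (RP-CGLP) of Serra (2020) takes a point $p$ that cannot be separated and minimizes

$$\frac{\alpha^Tp-\beta}{\beta-\alpha^T\bar x}\tag{2}$$

over the cuts violated by $\bar x$. An optimal cut supports the hull where the segment from $\bar x$ to $p$ enters it, and some optimal cut is facet-defining if the hull is full-dimensional.

Serra (2020) is motivated by the question of selecting the essential cuts among those available in a first round, and answers it for one given disjunction. For the whole round, the disjunction has to be selected too. That choice matters, since the split closure removes most of the integrality gap on average over benchmark instances (Balas and Saxena, 2008). It is also hard, since separation over $SC(P)$ is NP-hard (Caprara and Letchford, 2003). We ask how much of this hardness is due to cuts whose derivation fails under a small change of the right-hand side.

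A tolerance needs a scale. Let $\hat a_i\in\mathbb Q^q$ hold the coefficients of the integer variables in row $i$, and let $I=\{i\le m:\hat a_i\ne0\}$. We assume one of two scalings, either of which can be obtained by multiplying rows by constants. Each comes with an exponent $E(\varepsilon)$:

| Scaling | Condition on every row | $E(\varepsilon)$ |
|---|---|---|
| Euclidean | $\lVert\hat a_i\rVert_2\le1$ | $1/\varepsilon$ |
| Maximum | $\lVert\hat a_i\rVert_\infty\le1$ | $\varepsilon^{-2}\ln(4q)$ |

For $0<\varepsilon\le1$, let $P_\varepsilon$ be obtained from $P$ by replacing $b_i$ with $b_i-\varepsilon$ for $i\in I$. The bounds and the other rows do not change. A split cut of $P_\varepsilon$ is called an *$\varepsilon$-robust* split cut of $P$.

For example, take a pure integer program with $L=0$. The Chvátal–Gomory cut $\lceil u^TA\rceil x\ge\lceil u^Tb\rceil$ is $\varepsilon$-robust whenever $\varepsilon\|u\|_1$ is below the fractional part of $u^Tb$, however many rows and variables it involves.

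### 1.1 Contribution

Let $N$ be the encoding length of the input. Our main result is an explicit list of $(m+q)^{O(E(\varepsilon))}$ disjunctions with the following property: if $\bar x\in P$ violates an $\varepsilon$-robust split cut, then it violates a split cut of $P$ from the list (Theorem 1). Each disjunction is the rounding of a scaled sum of $O(E(\varepsilon))$ signed rows and unit vectors.

This gives an approximation scheme for the split closure in the sense of backward error. If the LP has a finite optimum, we compute in time $N^{O(E(\varepsilon))}$ a bound between those of $SC(P_\varepsilon)$ and $SC(P)$, together with split cuts of $P$ that prove it (Theorem 2). For fixed $\varepsilon$, the time is polynomial under Euclidean scaling and quasi-polynomial under maximum scaling. To the best of our knowledge, no such scheme was known without restrictions on the dimension or on the structure of the matrix.

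For deep cuts we obtain exact results. Suppose that $p\in SC(P)$ has slack at least $\rho$ in the rows of $I$ and in the bounds, and that the best cut removes more than a fraction $\omega$ of the segment from $\bar x$ to $p$. Then we minimize (2) over all split disjunctions in time $N^{O(E(\rho\omega))}$. The cut defines a facet of $SC(P)$ if that set is full-dimensional (Theorem 3).

The approximation extends to any fixed number of simultaneous splits for mixed 0–1 programs if the bounds are relaxed as well (Theorem 4).

Finally, under the Gap Exponential Time Hypothesis (Gap-ETH), the exponents in Theorems 2 and 3 cannot be improved by more than a constant factor (Theorem 5). In particular, the logarithm under maximum scaling is necessary.

### 1.2 Organization

Section 2 constructs the list of disjunctions. Section 3 applies it to cut generation and discusses related work. Simultaneous splits are treated in Section 4 and lower bounds in Section 5. Section 6 concludes.

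## 2 Disjunctions from Few Rows

We start from a known description of the points that a split separates. Its first form is the dual of the membership LP of Bonami (2012). Its second form is the mixed integer rounding cut (Nemhauser and Wolsey, 1990). We need to move between them, so we include a proof.

Let $Q=\{x:a_i^Tx\ge b_i,\ i\in M\}$ be a system that includes the bounds, and let $\bar x\in Q$ have slacks $\bar s_i$. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For a split $(\pi,\pi_0)$ and multipliers $w\in\mathbb R^M$ with $\sum_iw_ia_i=\pi$, define

$$X^\pm=\sum_iw_i^\pm\bar s_i,\qquad f=\pi^T\bar x-\pi_0,\qquad\theta=\sum_iw_ib_i-\pi_0,$$

so that $f=\theta+X^+-X^-$.

**Lemma 1** *We have $\bar x\notin Q^{\pi,\pi_0}$ if, and only if, some such $w$ satisfies*

$$0<f<1\quad\text{and}\quad\frac{X^+}{f}+\frac{X^-}{1-f}<1.\tag{3}$$

*For each $w$, condition (3) is equivalent to*

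$$0<\theta<1\quad\text{and}\quad\frac{X^+}{1-\theta}+\frac{X^-}{\theta}<1.\tag{4}$$

*Proof* If $f\notin(0,1)$, then $\bar x$ satisfies the disjunction. Otherwise, $\bar x\in Q^{\pi,\pi_0}$ exactly when there is $d$ with $\pi^Td=1$ such that $\bar x-fd$ and $\bar x+(1-f)d$ are in $Q$. This happens exactly when

$$\max\Big\{\pi^Td:\ -\frac{\bar s_i}{1-f}\le a_i^Td\le\frac{\bar s_i}{f}\ \ \forall i\in M\Big\}\ge1.$$

This LP is feasible and bounded. Its dual minimizes $X^+/f+X^-/(1-f)$ over $w$, which proves the first claim.

For the second, let $A_1=f-X^+=\theta-X^-$ and $A_2=1-f-X^-=1-\theta-X^+$. After clearing denominators, each of (3) and (4) says that $A_1>0$, $A_2>0$, and $A_1A_2>X^+X^-$. □

The second ingredient is a version of the approximate Carathéodory theorem, proved by Maurey's sampling argument (Pisier, 1981; Barman, 2018). Let

$$\mathcal G=\{0\}\cup\{\pm\hat a_i:i\in I\}\cup\{\pm e_j:j\le q\}\subset\mathbb R^q,$$

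and let $\mathcal S_k$ be the set of sums of $2k$ elements of $\mathcal G$, with repetition allowed. For $0<\eta\le1$, let $k(\eta)=\lceil1/\eta\rceil$ under Euclidean scaling and $k(\eta)=\lceil2\eta^{-2}\ln(4q)\rceil$ under maximum scaling.

**Lemma 2** *For every $y\in\operatorname{conv}\mathcal G$ and $k=k(\eta)$, there is $S\in\mathcal S_k$ with $\|S/k-y\|_\infty\le\eta$.*

*Proof* Let $S'$ be the sum of $k$ independent random elements of $\mathcal G$, each with expectation $y$.

Under maximum scaling, Hoeffding's inequality gives $\Pr(|S'_j/k-y_j|>\eta)\le2e^{-k\eta^2/2}\le1/(2q)$ for each $j$. Hence, some outcome of $S'$ works, and it is in $\mathcal S_k$ because $0\in\mathcal G$.

Under Euclidean scaling, the vector $r=ky-S'$ has $\mathbb E\|r\|_2^2\le k$. Fix an outcome with $\|r\|_2^2\le k$, and round each entry of $r$ toward zero to obtain $r'\in\mathbb Z^q$. Since $|r'_j|\le r_j^2$, the vector $r'$ is a sum of at most $k$ signed unit vectors. Thus $S=S'+r'\in\mathcal S_k$ and $\|S-ky\|_\infty<1\le k\eta$. □

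Lemma 2 alone is not enough for our purpose. The bounds are not relaxed, so a robust cut may put a very large total multiplier on them, and those multipliers cannot be sampled. We recover them by rounding. An approximate aggregation may round many coordinates the wrong way, and the main point of the proof is that the tolerance makes these errors harmless.

We assume that $1/\varepsilon$ is an integer, since decreasing $\varepsilon$ only enlarges the family of robust cuts. Given $\bar x\in P$, put each $j\le q$ in $J_L$ or $J_U$ according to whether $L_j$ or $U_j$ is nearer to $\bar x_j$, breaking ties arbitrarily. With $k=k(\varepsilon/32)$, let $\mathcal L_\varepsilon(\bar x)$ consist of the vectors

$$\pi_j=\begin{cases}\lceil\lambda S_j/k-\tau\rceil,&j\in J_L,\\ \lfloor\lambda S_j/k+\tau\rfloor,&j\in J_U,\end{cases}\tag{5}$$

for $S\in\mathcal S_k$, $\lambda\in\{1,\dots,1/\varepsilon+2\}$, and $\tau\in\{0,\varepsilon/4,2\varepsilon/4,\dots,1\}$. There are $(m+q)^{O(E(\varepsilon))}$ such vectors, and their entries are $O(1/\varepsilon)$ in absolute value. They depend on $\bar x$ only through the partition $(J_L,J_U)$.

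**Theorem 1** *If $\bar x\in P$ violates an $\varepsilon$-robust split cut, then $\bar x\notin P^{\pi',\pi'_0}$ for some $\pi'\in\mathcal L_\varepsilon(\bar x)$ and $\pi'_0=\lfloor\pi'^T\bar x\rfloor$.*

*Proof* Substitute $U_j-x_j$ for $x_j$ if $j\in J_U$, and $x_j-L_j$ for $x_j$ otherwise. This preserves split hulls and the scaling, and it turns the second case of (5) into the first. Hence, we may assume that $J_U=\emptyset$ and $L=0$. Every upper bound then has slack at least $1/2$ at $\bar x$.

Let $\bar x\notin(P_\varepsilon)^{\pi,\pi_0}$. Choose multipliers $w$ for $P_\varepsilon$ that minimize $X^+/f+X^-/(1-f)$, so that (3) holds. Let $W=\sum_{i\in I}|w_i|$.

*Step 1: the size of the multipliers.* We claim that $W\ge1$. For $t\ge0$, let $F(t)$ be the least value of $X^+/f+X^-/(1-f)$ when the row multipliers are fixed to $tw_i$ and the bound multipliers are free.

Let $g=\sum_{i\in I}w_i\hat a_i$. The two bounds of $x_j$ must supply the coefficient $\pi_j-tg_j$. Their least cost is a positively homogeneous function of this number, and hence is linear on each half-line. Since $\pi_j$ is an integer and $|g_j|\le W$, the number stays in one closed half-line while $tW\le1$. Therefore, $F$ is affine on $\{t\ge0:tW\le1\}$.

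The set defined by the bounds alone has no violated split cut, so $F(0)\ge1$ by Lemma 1. On the other hand, $F(1)<1$. If $W<1$, then $F$ would decrease further just beyond $t=1$, contradicting the choice of $w$. This proves the claim.

Next, (3) implies $X^++X^-<1$. The rows of $I$ have slack at least $\varepsilon$ in $P_\varepsilon$, so $W<1/\varepsilon$. Likewise, the absolute values of the multipliers of the upper bounds sum to less than 2. Let $y\in\mathbb R^q$ be the aggregation of the rows and upper bounds, so that the lower bounds have multipliers $\pi-y$. Then

$$1\le W<1/\varepsilon\qquad\text{and}\qquad y\in(W+2)\operatorname{conv}\mathcal G.\tag{6}$$

*Step 2: two right-hand sides.* Replacing $(\pi,\pi_0,w)$ with $(-\pi,-\pi_0-1,-w)$ preserves the disjunction and (3). Thus, we may assume that

$$\sigma:=\varepsilon\sum_{i\in I}w_i^-\ge\varepsilon W/2.$$

Let $Q$ be obtained from $P_\varepsilon$ by restoring the original right-hand side in every row $i\in I$ with $w_i<0$. Then $P\subseteq Q\subseteq P_\varepsilon$. If $\theta_1$ is the value of $\theta$ for $P_\varepsilon$, then its value for $Q$ is $\theta_2=\theta_1-\sigma$.

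*Step 3: every intermediate rounding separates.* For any $\pi'\in\mathbb Z^q$, keep $\pi_0$ and the multipliers of the rows and upper bounds, and give the lower bounds the multipliers $\pi'-y$. This changes neither $\theta_1$ nor $\theta_2$, because $L=0$. The only part of (4) that depends on $\pi'$ is

$$\sum_{j\le q}\bar x_j\,\phi_\theta(\pi'_j-y_j),\qquad\text{where}\quad\phi_\theta(t)=\frac{t^+}{1-\theta}+\frac{t^-}{\theta}.$$

The function $\phi_\theta$ is at most 1 on $[-\theta,1-\theta]$ and exceeds 1 elsewhere. Hence, the $j$-th term is minimized by $\pi'_j=\lceil y_j-\theta\rceil$, as in monoidal strengthening (Balas and Jeroslow, 1980).

It follows that the vector $\pi^1$ with entries $\lceil y_j-\theta_1\rceil$ satisfies (4) for $P_\varepsilon$, and so it satisfies (3) for $P_\varepsilon$. Passing to $Q$ keeps $f$ and does not increase any slack. Therefore, $\pi^1$ satisfies (3) for $Q$, and so it satisfies (4) for $Q$. In particular, $0<\theta_2<\theta_1<1$.

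Now let $\pi'$ be any integer vector with

$$\lceil y_j-\theta_1\rceil\le\pi'_j\le\lceil y_j-\theta_2\rceil\qquad\forall j\le q.\tag{7}$$

The two ends differ by at most 1. Thus, each $\pi'_j$ either equals $\pi^1_j$ or minimizes the $j$-th term for $\theta_2$. Consequently, $\pi'$ also satisfies (4) for $Q$. By Lemma 1, $\bar x\notin Q^{\pi',\pi_0}$, and this set contains $P^{\pi',\pi_0}$. Condition (3) also gives $\pi_0=\lfloor\pi'^T\bar x\rfloor$.

*Step 4: the list contains such a rounding.* Let $\lambda=\lceil W\rceil+2$. By (6), we have $\lambda\le1/\varepsilon+2$, $\lambda\le4W$, and $y/\lambda\in\operatorname{conv}\mathcal G$. Lemma 2 gives $S\in\mathcal S_k$ with

$$\|\lambda S/k-y\|_\infty\le\lambda\varepsilon/32\le\varepsilon W/8\le\sigma/4.$$

Choose a multiple $\tau\in[0,1]$ of $\varepsilon/4$ within $\varepsilon/8\le\sigma/4$ of $(\theta_1+\theta_2)/2$. Then $y_j-\theta_1\le\lambda S_j/k-\tau\le y_j-\theta_2$ for every $j$, so the vector (5) satisfies (7). □

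Only the disjunction comes from few rows. The vector $\pi'$ may be dense, and the CGLP may use every row to derive the cut. Solving one CGLP per vector in the list gives the following.

**Corollary 1** *Given $\bar x\in P$, in time $N^{O(E(\varepsilon))}$ one can either find a split cut of $P$ violated by $\bar x$ or conclude that $\bar x\in SC(P_\varepsilon)$.*

## 3 Cut Generation over the Closure and Related Work

We use the following consequences of the ellipsoid method (Grötschel et al., 1988, Chapter 6). Suppose that a polyhedron is defined by inequalities of encoding length at most $\varphi$ and is given by a separation oracle. Then one can find a point in it or conclude that it is empty, and one can optimize over it. If it is full-dimensional, one can also find a facet-defining inequality violated by a given outside point. The number of steps and oracle calls is polynomial in $\varphi$ and the remaining input.

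All vectors $\pi$ used below have polynomial encoding length. So do the values $\pi_0$ that matter, since the integer variables are bounded. Hence, one polynomial $\varphi$ bounds the length of the inequalities describing each $P^{\pi,\pi_0}$. It also bounds the length of the cuts from vertices of the CGLP with the standard normalization, whose feasible set does not depend on the point being separated.

### 3.1 Optimization

Let $z_\varepsilon=\min\{c^Tx:x\in P\cap SC(P_\varepsilon)\}$, with value $+\infty$ if the set is empty. Thus, $z_\varepsilon$ is the bound obtained by adding all $\varepsilon$-robust split cuts to $P$, and $z_0$ is the bound of the split closure.

**Theorem 2** *Suppose that the LP relaxation has a finite optimum. In time $N^{O(E(\varepsilon))}$, one can find at most $n+1$ split cuts of $P$ whose addition gives an LP with optimal value $z$ satisfying $z_\varepsilon\le z\le z_0$.*

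*Proof* Define an oracle as follows. Given $x$, it returns a violated constraint of $P$ if there is one. Otherwise, it solves the CGLP for each $\pi\in\mathcal L_\varepsilon(x)$ and returns a violated cut from a vertex if there is one. If there is none, it *accepts* $x$. The accepted points need not form a convex set, so the ellipsoid method requires some care.

For a threshold $\bar z$, run the nonemptiness algorithm with this oracle and the additional inequality $c^Tx\le\bar z$. Stop as soon as a point satisfying that inequality is accepted. Until then, the answers are correct for the polyhedron $R$ defined by $c^Tx\le\bar z$ and all inequalities that the oracle could ever return. Hence, the run has polynomial length.

If the run outputs a point, then that point is in $R$ and would be accepted. If it reports emptiness, then the inequalities actually returned are inconsistent with $c^Tx\le\bar z$, because the answers are also correct for the polyhedron defined by those inequalities alone. In summary, we obtain either an accepted point with $c^Tx\le\bar z$ or cuts proving $c^Tx>\bar z$.

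First run this test with no threshold. If the cuts are inconsistent with $P$, then $z=z_0=+\infty$. Otherwise, apply bisection, starting below the LP value and at the value of the accepted point. We obtain $z^-<z^+$, cuts proving $c^Tx>z^-$, and an accepted point $x^*$ with $c^Tx^*\le z^+$. Let $z$ be the LP value with all returned cuts added. Then $z^-<z\le z_0$, and we may assume that $z$ is finite.

Consider the points of $P$ that are compatible with the partition $(J_L,J_U)$ of $x^*$ and belong to $P^{\pi,\pi_0}$ for all $\pi\in\mathcal L_\varepsilon(x^*)$ and all $\pi_0$. They form a polyhedron containing $x^*$. By Theorem 1, it is contained in $P\cap SC(P_\varepsilon)$. Its minimum value $z'$ therefore satisfies $z_\varepsilon\le z'\le z^+$.

Both $z$ and $z'$ have encoding length bounded by a polynomial that does not depend on the number of bisection steps. After polynomially many steps, $z^+-z^-$ is smaller than any nonzero difference between two such numbers. Since $z'-z<z^+-z^-$, we get $z_\varepsilon\le z'\le z$.

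Finally, we keep only the cuts used by a basic dual solution or by a basic certificate of infeasibility. □

### 3.2 Facets from the Reverse Polar Formulation

When the bounds also have slack, sampling recovers the disjunction exactly. We say that $x\in P$ is *$\delta$-central* if it has slack at least $\delta$ in every row of $I$ and in every bound.

**Lemma 3** *For $0<\delta\le1$, in time $N^{O(E(\delta))}$ one can list a set $\mathcal Z_\delta\subset\mathbb Z^q$, with entries $O(1/\delta)$ in absolute value, that contains every integer point of $\delta^{-1}\operatorname{conv}\mathcal G$. If a $\delta$-central point is not in $P^{\pi,\pi_0}$, then $\pi\in\mathcal Z_\delta$.*

*Proof* Let $k=k(\delta/3)$, and round $S/(k\delta)$ to a nearest integer vector for each $S\in\mathcal S_k$. If $\delta\pi\in\operatorname{conv}\mathcal G$, then Lemma 2 gives $S$ with $\|S/(k\delta)-\pi\|_\infty\le1/3$, so $\pi$ is listed.

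For the last claim, (3) gives $X^++X^-<1$. Hence, the absolute values of the multipliers of the rows of $I$ and the bounds sum to less than $1/\delta$, and so $\delta\pi\in\operatorname{conv}\mathcal G$. □

For $\bar x\in P$ and $p\in SC(P)$, write $x(t)=(1-t)\bar x+tp$ and define the *depth*

$$\omega^*=\min\{t\ge0:x(t)\in SC(P)\}.$$

A cut with ratio $\zeta$ in (2) is active at $x(1/(1+\zeta))$ (Serra, 2020). Thus, a cut that is violated by $\bar x$ and active at $x(\omega^*)$ minimizes (2) among all inequalities valid for $SC(P)$.

**Theorem 3** *Let $\bar x\in P$, let $p\in SC(P)$ be $\rho$-central with $0<\rho\le1$, and let $0<\omega<1$. In time $N^{O(E(\rho\omega))}$, one can decide whether $\omega^*>\omega$. If so, one can also compute $\omega^*$ and a split cut that minimizes (2) over all split disjunctions. If $SC(P)$ is full-dimensional, then this cut defines a facet of $SC(P)$.*

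*Proof* Let $\delta=\rho\omega$, and let $R$ be the intersection of the sets $P^{\pi,\pi_0}$ over $\pi\in\mathcal Z_\delta$ and $\pi_0\in\mathbb Z$. Then $SC(P)\subseteq R\subseteq P$, and by Lemma 3 the sets $R$ and $SC(P)$ have the same $\delta$-central points. We can separate over $R$ with one CGLP per vector in $\mathcal Z_\delta$. Hence, we can compute $\tilde\omega=\min\{t\ge0:x(t)\in R\}$, which is at most $\omega^*$.

The point $x(t)$ is $\delta$-central for $\omega\le t\le1$. Therefore, if $\omega^*>\omega$, then $x(t)\notin R$ for $\omega\le t<\omega^*$, and so $\tilde\omega=\omega^*$. It follows that comparing $\tilde\omega$ with $\omega$ decides the question.

Suppose that $\omega^*>\omega$. Separate $x(\omega^*-\eta)$ from $R$ by an inequality of length at most $\varphi$, choosing a facet of $R$ if $R$ is full-dimensional. Such a facet is a facet of one of the hulls defining $R$, so it is a split cut. The parameter at which any of these inequalities crosses the segment has polynomial encoding length. Thus, for a small enough $\eta>0$ of polynomial length, the cut is active at $x(\omega^*)$ and is violated by $\bar x$.

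Since $\rho\omega^*>\delta$, all points of $P$ near $x(\omega^*)$ are $\delta$-central. Hence, $R$ and $SC(P)$ coincide near that point and have the same facet-defining inequalities active there. □

If $\bar x\notin SC(P)$, as happens at every vertex of $P$ that violates integrality, then halving $\omega$ repeatedly removes the need to know a threshold. The exponent improves as the minimum slack of $p$ grows. This gives some theoretical support to the rule of Serra (2020) that constructs $p$ by maximizing minimum slacks.

The standard normalization restricts the disjunction in the same way.

**Corollary 2** *If some split cut has violation at least $\varepsilon$ at $\bar x\in P$ under the standard normalization, then a most violated one over all split disjunctions can be found in time $N^{O(E(\varepsilon))}$.*

*Proof* By (1), the violation is at most $\min\{u_0f,\,v_0(1-f)\}$. Hence, a violation of at least $\varepsilon$ implies $0<f<1$ and $u_0\ge\varepsilon$. Moreover, $(u_0+v_0)\pi=\tilde A^T(u-v)$ and $\|u-v\|_1\le1$. Thus $\varepsilon\pi\in\operatorname{conv}\mathcal G$, and it suffices to solve the CGLP for each $\pi\in\mathcal Z_\varepsilon$. □

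### 3.3 Related Work

Earlier approximation schemes for closures concern Chvátal–Gomory cuts and structured problems. Bienstock and Zuckerberg (2006) treat set covering, Mastrolilli (2020) treats set covering and packing, and Eisenbrand et al. (2026) give polyhedral formulations for packing. These works construct relaxations that are at least as strong as the closure up to a multiplicative error, and they need no tolerance. They neither imply nor follow from Theorem 2, which allows arbitrary signs and continuous variables and returns actual split cuts. For the split closure, Bhardwaj and Narayanan (2026) give exact polynomial-time separation when the total dimension is fixed.

The closest scheme in method is that of Brandl and Schulz (2023) for the $\{0,1/2\}$-closure, which enumerates multipliers of small support. There, every nonzero multiplier equals $1/2$, so small total weight means small support. For general split cuts, a small weight can be spread over all rows.

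The observation that only short vectors $\pi$ can separate points far from the boundary appears in Singh and Talwar (2010) and Poirrier and Yu (2019). It underlies Lemma 3. The use of sampling to obtain a quasi-polynomial enumeration follows Lipton et al. (2003) and Barman (2018), who applied it to Nash equilibria.

Formula (5) has the form of the separation heuristic of Marchand and Wolsey (2001), which aggregates a few rows, complements variables, scales, and rounds. Theorem 1 shows that an exhaustive version of this recipe, followed by a CGLP, separates every point that a robust split cut separates. Fukasawa et al. (2020) give computational evidence that restricted families of disjunctions retain much of the strength of the closure.

## 4 Simultaneous Splits

For $\Pi\in\mathbb Z^{t\times q}$, let $P^\Pi=\operatorname{conv}\{x\in P:\Pi x\in\mathbb Z^t\}$. The intersection $LC_t(P)$ of all these sets is the $t$-dimensional lattice closure (Dash et al., 2020). It satisfies every cut obtained by imposing $t$ split disjunctions at once. In this section only, the bounds are also relaxed: let $\bar P_\varepsilon$ be obtained from $P_\varepsilon$ by relaxing every bound by $\varepsilon$.

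**Theorem 4** *Fix $t$, and suppose that the integer variables are binary. In time $N^{O_t(E(\varepsilon))}$, one can write an extended formulation of a polyhedron $R$ with $LC_t(P)\subseteq R\subseteq LC_t(\bar P_\varepsilon)$.*

*Proof* Let $\delta=\varepsilon/(t2^t)$. Let $R$ be the intersection of $P^{\Pi'}$ over all matrices $\Pi'$ with $t$ rows from $\mathcal Z_\delta$. Each $P^{\Pi'}$ is the convex hull of $O(q/\delta)^t$ polyhedra, and the nonempty ones share a recession cone. Hence, the formulation of Balas (1998) describes $R$ within the stated size. The first inclusion is immediate.

For the second, fix $\Pi$ and let $\Lambda$ be the lattice generated by its rows. Let $h$ be the norm with unit ball $\operatorname{conv}\mathcal G$, and let $K\subset\mathbb R^q$ be the polar of that ball. Note that $P+\varepsilon K\subseteq\bar P_\varepsilon$.

We choose a basis of $\Lambda$ that is reduced with respect to $h$, in the manner of Lovász and Scarf (1992). Given $\pi^1,\dots,\pi^{i-1}$ with span $V_{i-1}$, let

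$$h_i(\pi)=\min_{y\in V_{i-1}}h(\pi+y)=\max\{\pi^Td:d\in K,\ d\perp V_{i-1}\}.$$

Let $\pi^i$ minimize $h_i$ over $\Lambda\setminus V_{i-1}$, and let $\eta_i=h_i(\pi^i)$. Each $\pi^i$ is primitive modulo $V_{i-1}$, so these vectors form a basis of $\Lambda$. They can be taken to have two further properties:

- We have $\eta_i\le2\eta_{i+1}$. Indeed, $\eta_{i+1}=h_i(\pi^{i+1}+a\pi^i)$ for some real $a$, and rounding $a$ gives $\eta_i\le\eta_{i+1}+\eta_i/2$.
- We have $h(\pi^i)\le\sum_{j\le i}\eta_j$. To obtain this, choose $y^j\in\pi^j+V_{j-1}$ with $h(y^j)=\eta_j$, and write $\pi^i=y^i+\sum_{j<i}a_jy^j$. Subtracting integer multiples of $\pi^{i-1},\dots,\pi^1$, in this order, makes all $|a_j|\le1/2$.

Let $r$ be the last index with $\eta_r\le t/\varepsilon$, or 0 if there is none. For $i\le r$, the two properties give $h(\pi^i)\le2^rt/\varepsilon\le1/\delta$, so $\pi^i\in\mathcal Z_\delta$. Hence, every point of $R$ is a convex combination of points of $P$ at which $\pi^1,\dots,\pi^r$ take integer values.

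For each $i>r$, there is $d^i\in(\varepsilon/t)K$ with $d^i\perp V_{i-1}$ and $(\pi^i)^Td^i=1$. Any point $x$ is a convex combination of two points $x+ad^i$ with $|a|\le1$ at which $\pi^i$ takes an integer value. This move does not change the values of the earlier basis vectors. Applying it for $i=r+1,r+2,\dots$ expresses every point of $R$ as a convex combination of points $x\in P+\varepsilon K$ with $\Pi x\in\mathbb Z^t$. □

## 5 Lower Bounds

We use Gap-ETH in the following form (Dinur, 2016; Manurangsi and Raghavendra, 2017). There are constants $\gamma,c_0\in(0,1)$ for which no algorithm running in time $O(2^{c_0\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates more than $\gamma\nu$ clauses. We may take $\gamma$ rational.

Consider a mixed 0–1 program with a bounded relaxation. We are also given an optimal solution $\bar x$ of the relaxation, not necessarily a vertex, and a $\tfrac12$-central point $p$ in the convex hull of the feasible solutions. The task is to distinguish two cases:

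- (A) $z_\varepsilon\ge4\varepsilon$ and $\omega^*\ge4\varepsilon$;
- (B) $z_0=0$ and $\bar x\in SC(P)$.

Theorem 2 does so, and so does Theorem 3 with $\rho=1/2$ and $\omega=2\varepsilon$.

**Theorem 5** *Assume Gap-ETH. There are constants $c_1,\varepsilon_0>0$ such that, for every fixed rational $0<\varepsilon\le\varepsilon_0$, no algorithm distinguishes (A) from (B) in time $O(N^{c_1/\varepsilon})$ under Euclidean scaling, or in time $O(N^{c_1\varepsilon^{-2}\log N})$ under maximum scaling.*

*Proof* We use the familiar device of grouping clauses and enumerating the assignments of each group, as in Braverman et al. (2015). Given a formula and an even number $2\le\kappa\le\nu$, partition the clauses into $\kappa$ groups of size at most $2\nu/\kappa$. Let $J_i$ index the assignments to the variables of group $i$ that satisfy all its clauses. We may assume that $J_i\ne\emptyset$, since otherwise the formula is unsatisfiable. There is one binary variable for each element of each $J_i$, and one more with index $*$. Hence, $q\le1+\kappa2^{6\nu/\kappa}$.

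Let $D$ be the matrix with the following columns, whose entries are all in $\{0,\pm1\}$:

- $\mathbf 1_{J_i}-e_*$ for each group $i$;
- $\mathbf 1_{J_i(a)}-\mathbf 1_{J_{i'}(a)}$ for each Boolean variable $a$ shared by groups $i<i'$, where $J_i(a)\subseteq J_i$ contains the assignments that set $a$ to true.

*Step 1: short integer vectors.* A satisfying assignment gives a vector $\pi^\circ\in\{0,1\}^q$ with $D^T\pi^\circ=0$, with $\pi^\circ_*=1$, and with exactly one nonzero entry in each $J_i$.

Suppose instead that every assignment violates more than $\gamma\nu$ clauses. We claim that

$$\pi\in\mathbb Z^q,\quad D^T\pi=0,\quad\mathbf 1^T\pi\text{ odd}\quad\Longrightarrow\quad\|\pi\|_1\ge(1+\gamma)\kappa+1.\tag{8}$$

The entries of $\pi$ in each $J_i$ sum to $\pi_*$. Thus $\mathbf 1^T\pi=(\kappa+1)\pi_*$, and $\pi_*$ is odd. If $|\pi_*|\ge3$, the claim is clear, so assume $\pi_*=1$ after changing sign. On each $J_i$, the vector $\pi$ is then either a unit vector or has $\ell_1$-norm at least 3.

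The assignments selected by the unit vectors agree on shared variables. They extend to an assignment satisfying all clauses in their groups. Hence, the other groups contain more than $\gamma\nu$ clauses, and there are more than $\gamma\kappa/2$ such groups. This proves (8).

*Step 2: the program.* Let $r=1/\big(2((1+\gamma)\kappa+1)\big)$, and note that $r(\kappa+1)\le1/2-\gamma/5$. Let $G\subset\mathbb R^q$ be a finite set of vectors of norm 1 in the chosen scaling, to be specified in Step 5. The variables are $x=(\chi,y,y',\xi)$, where $\chi$ is binary and the others are continuous. Writing $\Delta=\chi-\tfrac12\mathbf 1-Dy-y'$, the relaxation is

$$\begin{aligned}\min\ \ &\xi\\ \text{s.t.}\ \ &-\xi/2\le g^T\Delta\le\xi/2\qquad\forall g\in G\\ &\chi\in[0,1]^q,\quad\|y\|_\infty\le1,\quad\|y'\|_\infty\le r,\quad0\le\xi\le1.\end{aligned}$$

Only the rows indexed by $G$ are relaxed in $P_\varepsilon$. Let $\bar x=(\tfrac12\mathbf 1,0,0,0)$, which is optimal, and let $p=(\tfrac12\mathbf 1,0,0,1)$, which is $\tfrac12$-central.

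Since $\kappa$ is even, the sign vector $\psi=e_*+\sum_i(-1)^i\mathbf 1_{J_i}$ equals $e_*+D\bar y$ for some $\bar y$ with entries in $\{0,\pm1\}$. The two points $(\tfrac12\mathbf 1\pm\tfrac12\psi,\ \pm\tfrac12\bar y,\ 0,\ 1)$ have $\Delta=\pm e_*/2$, so they are feasible solutions. Their midpoint is $p$.

*Step 3: formulas far from satisfiable give (B).* A split can separate $\bar x$ only if $\mathbf 1^T\pi$ is odd and $\pi^T\bar x=\pi_0+1/2$. We exhibit two points of $P$ that have midpoint $\bar x$ and satisfy the disjunction.

If $\pi^TDe_j\ne0$ for some column $j$, take

$$\bar x\pm(\tfrac12De_j,\ \tfrac12e_j,\ 0,\ 0).$$

Otherwise, (8) gives $r\|\pi\|_1\ge1/2$, and we take

$$\bar x\pm(r\operatorname{sgn}\pi,\ 0,\ r\operatorname{sgn}\pi,\ 0).$$

In both cases $\Delta=0$, and $\pi^T\chi$ moves by at least $1/2$ in each direction. Hence, $\bar x\in SC(P)$ and $z_0=0$.

*Step 4: satisfiable formulas give (A).* Suppose that $G$ is chosen so that, for some $\Gamma\le\gamma/(15\varepsilon)$,

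$$|(\pi^\circ)^T\Delta|\le\Gamma\max_{g\in G}|g^T\Delta|\qquad\forall\Delta\in\mathbb R^q.\tag{9}$$

Since $D^T\pi^\circ=0$ and $\|\pi^\circ\|_1=\kappa+1$, every point of $P_\varepsilon$ satisfies

$$\big|(\pi^\circ)^T(\chi-\tfrac12\mathbf 1)\big|\le\Gamma(\xi/2+\varepsilon)+\tfrac12-\gamma/5.$$

On both terms of the split $(\pi^\circ,\kappa/2)$, the left-hand side is at least $1/2$. There we get $\xi/2+\varepsilon\ge\gamma/(5\Gamma)\ge3\varepsilon$. Thus, $\xi\ge4\varepsilon$ is an $\varepsilon$-robust split cut. Since $\xi=t$ at $x(t)$, both inequalities in (A) follow.

*Step 5: the choice of $G$ and $\kappa$.* Under Euclidean scaling, let $G$ consist of the unit vectors, so that (9) holds with $\Gamma=\kappa+1$. Take the largest even $\kappa$ with $\kappa+1\le\gamma/(15\varepsilon)$. Then $\kappa=\Theta(1/\varepsilon)$, and the program can be written in time $2^{O(\varepsilon\nu)}\operatorname{poly}(\nu)$. A running time of $O(N^{c_1/\varepsilon})$ would be $2^{O(c_1\nu)}\operatorname{poly}(\nu)$. This contradicts Gap-ETH if $c_1$ and $\varepsilon_0$ are small enough.

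Under maximum scaling, take the largest even $s$ with $1+\sqrt{3s}\le\gamma/(15\varepsilon)$, so that $s=\Theta(\varepsilon^{-2})$. Let $\ell=\lceil\sqrt{\nu/s}\,\rceil$ and $\kappa=\ell s$, which is at most $\nu$ for large $\nu$. Arrange the groups into $\ell$ blocks of $s$ groups each. Write $\Delta^{(b)}$ for a vector $\Delta$ with all entries outside block $b$ set to zero.

Let $H\subseteq\{\pm1\}^q$ be a 4-wise independent sample space of size $O(q^2)$, which can be constructed in polynomial time (Alon et al., 1986). Define

$$G=\{e_*\}\cup\Big\{\sum_{b=1}^\ell\sigma_bh^{(b)}:\ h\in H,\ \sigma\in\{\pm1\}^\ell\Big\}.$$

For $h$ uniform in $H$, the variable $Y=h^T\Delta^{(b)}$ has $\mathbb EY^2=\|\Delta^{(b)}\|_2^2$ and $\mathbb EY^4\le3\|\Delta^{(b)}\|_2^4$. Hölder's inequality then gives $\mathbb E|Y|\ge\|\Delta^{(b)}\|_2/\sqrt3$. Since $\pi^\circ$ has $s$ ones in each block,

$$\begin{aligned}|(\pi^\circ)^T\Delta|&\le|\Delta_*|+\sqrt s\sum_b\|\Delta^{(b)}\|_2\\&\le|\Delta_*|+\sqrt{3s}\ \max_{h\in H}\sum_b|h^T\Delta^{(b)}|\ \le\ (1+\sqrt{3s})\max_{g\in G}|g^T\Delta|.\end{aligned}$$

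This is (9). Since $\nu/\kappa\le\ell$, the program has size $N=2^{O(\ell)}$ for large $\nu$, with an absolute constant in the exponent. A running time of $O(N^{c_1\varepsilon^{-2}\log N})$ would be $2^{O(c_1s\ell^2)}=2^{O(c_1\nu)}$. This again contradicts Gap-ETH for small enough $c_1$. □

The same construction has two further consequences.

First, the ordinary Exponential Time Hypothesis (Impagliazzo et al., 2001) already excludes polynomial time under maximum scaling for small fixed $\varepsilon$. Indeed, the PCP theorem of Dinur (2007) produces a constant gap $\gamma$ while increasing the number of clauses by a polylogarithmic factor, and our program has size $2^{O(\sqrt\nu)}$.

Second, the tolerance in Theorem 2 cannot be replaced by a relative error in the objective value. Take $\nu$ even, $\kappa=\nu$, $\gamma=1/(2\nu)$, and the unit vectors for $G$. The reduction is then polynomial. Steps 3 and 4, applied to $P$ itself, show that distinguishing $z_0=0$ from $z_0>0$ is NP-hard.

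## 6 Conclusion

We have shown that, for MILPs with bounded integer variables, all $\varepsilon$-robust split cuts can be matched by solving CGLPs on disjunctions rounded from a few rows. For fixed $\varepsilon$, the cost is polynomial under Euclidean scaling and quasi-polynomial under maximum scaling, and both exponents are optimal up to constant factors under Gap-ETH. With a central reference point and a deep enough cut, the reverse polar formulation can be solved exactly over all split disjunctions. It then yields a facet of the split closure whenever the closure is full-dimensional.

These are complexity results. The enumeration is far too large at the tolerances used by solvers, and we report no experiments. The results do suggest using aggregation heuristics to propose disjunctions while leaving the cut itself to a CGLP. We do not know whether Theorem 4 holds when the bounds are kept exact, or whether Theorem 2 extends to a fixed number of rounds of split cuts.
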